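# Tight Bounds on Learning Random Structures under Nearly Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far an adversary must move the uniform distribution to make random DNF formulas and random log-depth decision trees hard to learn with statistical queries. Suppose the target has size $s$, no label is changed, and the probability of each example is multiplied by a factor in $[1-\epsilon,1+\epsilon]$. The target can be learned exactly in polynomial time if $\epsilon\le(\log n)^{O(1)}/\sqrt s$. For larger $\epsilon$, polynomially many queries give no noticeable advantage over a constant hypothesis. For every $\epsilon\le 1/2$ we find the complexity up to a constant factor in the exponent.

## 1 Introduction

Under the uniform distribution, random targets are easy to learn. Jackson and Servedio [10] proved this for log-depth decision trees, Jackson et al. [9] for monotone DNF formulas, and Sellie [13] for general DNF formulas. Their algorithms run in polynomial time and fit the statistical query model of Kearns [11].

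Angluin, Eisenstat, Kontorovich and Reyzin [3] showed that some assumption on the distribution is needed. An adversary who sees the random target can fix some variables and make others copy one another, so that the target computes a parity function. They observe that target-dependent distributions arise naturally in boosting.

Their distributions are supported on an exponentially small fraction of the cube, and a few unlabeled examples reveal that they are not uniform. This leaves open whether random structures are easy under every reasonable distribution, for instance those of bounded density used in smooth boosting [14]. We ask: *how far from uniform does a bad distribution have to be?*

### 1.1 Earlier Work

The lower bound of Blum et al. [4] holds under the uniform distribution, but its targets are parities. Later hardness results from complexity assumptions, such as those of Daniely and Shalev-Shwartz [7] and Vardi [16], also use specially constructed targets. Random finite acceptors, the third class treated in [3], were recently shown by Cheng [5] to be learnable from uniform examples. We do not consider them here.

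The work closest to our lower bound is that of Dachman-Soled, Feldman, Tan, Wan and Wimmer [6] on agnostic learning. They show that a function of small low-degree Fourier weight, such as a read-once DNF formula of the tribes type, can be hidden by corrupting its *labels*. We take from them the use of duality and hypercontractivity; the duality is related to Sherstov's pattern matrix method [15]. Our adversary must leave every label correct, must respect a bound at every point, and must also keep the altered distribution from revealing the target. Our use of symmetry to bound the variance of a query is standard; see Abbe and Boix-Adserà [1].

Our algorithms grow terms from small fragments found by statistical tests, an idea from [9, 13]. Bounded intersections and the local lemma, which we use to verify terms, also appear in the sample complexity bounds of Feng et al. [8]. The new difficulty is that the adversary can change any one statistic by far more than the signal it carries.

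### 1.2 Tight Bounds

Let $\ell=\lceil c\log_2 n\rceil$ be the term length or tree depth, where $c>0$ is any constant, and let $s=2^\ell$. A distribution is *$\epsilon$-distorted* if it gives each example between $1-\epsilon$ and $1+\epsilon$ times its uniform probability. For $0\le\epsilon\le1/2$ define

$$\beta(k)=\frac1s\sum_{i\le k}\binom{\ell}{i},\qquad \kappa=\min\{k\ge1:\beta(k)\ge\epsilon^2\}.$$

We show that the complexity of learning random DNF formulas and random decision trees with statistical queries under $\epsilon$-distorted distributions is $n^{\Theta(\kappa)}$ (Theorems 2 and 3). The upper bound is on the time to learn the target exactly. The lower bound is on the number of queries, or the inverse tolerance, needed to beat a constant hypothesis.

The complexity is therefore polynomial exactly when $\epsilon\sqrt s\le(\log n)^{O(1)}$. Once $\epsilon\ge s^{-1/2+\Omega(1)}$ it is $n^{\Theta(\log n)}$, the cost of trying every possible term. For example, the formulas of [3] have $s=n^{1/3}$. They are learnable in polynomial time at distortion $n^{-1/6}$, and have complexity $n^{\Omega(\log n)}$ at distortion $n^{-1/7}$.

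The adversary needs little power. Any $\epsilon$-distorted distribution can be produced from uniform examples by discarding each one with probability at most $2\epsilon$.

The reason for the threshold is simple. Each of about $s$ terms or leaves contributes Fourier coefficients of size about $1/s$ on the subsets of its variables. Their total squared weight up to degree $k$ is about $\beta(k)$, and the adversary can alter squared weight $\epsilon^2$.

## 2 Preliminaries

Concepts are maps $f:\{-1,1\}^n\to\{0,1\}$. We write $\mathrm E$ for expectation over a uniform point and $\mathrm E_f$ for expectation over a random target. Inner products, the norm $\|g\|=(\mathrm E g^2)^{1/2}$, and Fourier coefficients $\hat g(S)=\langle g,\chi_S\rangle$, where $\chi_S=\prod_{i\in S}x_i$, refer to the uniform distribution.

We identify a distribution with its density $D$ relative to uniform. Thus $D$ is $\epsilon$-distorted if $\mathrm ED=1$ and $|D-1|\le\epsilon$ everywhere. A conjunction always uses distinct variables and is identified with its indicator function. Throughout, $n$ is sufficiently large. Implied constants may depend on the constants of the model, but not on $\epsilon$.

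### 2.1 Learning with Statistical Queries

A query consists of a predicate $\phi(x,y)$ and a tolerance $\tau$. The oracle may answer with any number within $\tau$ of $\mathrm E[D(x)\phi(x,f(x))]$. Two queries suffice to estimate the mean of a $\{-1,0,1\}$-valued function of a labeled example.

Each model of random targets comes with a constant $p\in(0,1)$, the typical frequency of the label 1. Put $p_0=\min(p,1-p)$, the corresponding error of the best constant hypothesis.

The model is *$M$-hard at distortion $\epsilon$* if each target $f$ can be given an $\epsilon$-distorted distribution $D_f$ and a valid oracle with the following property. Every algorithm making at most $M$ queries of tolerance at least $1/M$ has error at least $p_0-1/M$ under $D_f$, with probability $1-o(1)$ over the target and its own coins. Its computation is unrestricted. When $p=1/2$ and $M$ is superpolynomial, this rules out weak learning.

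The model is *exactly learnable in time $M$ at distortion $\epsilon$* if some algorithm, given $n$ and $\epsilon$, does the following for a set of targets of probability $1-o(1)$. For every $\epsilon$-distorted distribution and every valid oracle, it runs in time $M$, uses tolerances $n^{-O(1)}$, and outputs a DNF formula that equals $f$ everywhere. The distribution is unknown and may depend on $f$.

### 2.2 The Exponent

Since $\epsilon\le1/2$, we have $\kappa\le\ell/2$. Let $1\le k\le\ell/20$ and put $\omega=(\ell-5k)/(5k)\ge3$. For $i<5k$ we have $\binom\ell{i+1}\ge\omega\binom\ell i$, and summing gives $\beta(i+1)\ge\omega\beta(i)$. Also $\omega^k\ge k\omega\ge\ell/7$. Hence

$$\beta(j+k)\ge\max(3^k,\ell/7)\,\beta(j)\qquad(0\le j\le4k).\tag{1}$$

When $\kappa>\ell/20$, our algorithms can afford exhaustive search. Otherwise they use the parameter $m=3\kappa$, for which two applications of (1) give

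$$\epsilon^2\le\beta(\kappa)\le49\,\beta(m)/\ell^2.\tag{2}$$

### 2.3 Two Standard Tools

Bonami's lemma [12, Chapter 9] states that a polynomial $u$ of degree at most $k$ satisfies $\mathrm Eu^4\le9^k\|u\|^4$.

We use the Lovász local lemma [2, Chapter 5] in the following form. Suppose each of at most $t$ events is mutually independent of all but $d$ of the others and has probability at most $y(1-y)^d$, where $0<y<1$. Then none of them occurs with probability at least $(1-y)^t$.

## 3 Masking a Random Target

Both lower bounds come from one construction. We reweight the examples so that any $k$ variables are exactly uniform and independent of the label. Symmetry then extends this from low-degree tests to all queries.

### 3.1 Model

Call $S\subseteq[n]$ *$j$-extreme* if $|S|\le j$ or $|S|\ge n-j$. Let $V_j$ be the span of the $\chi_S$ with $S$ $j$-extreme, and let $\eta_j(f)$ be the norm of the projection of $f-p$ onto $V_j$.

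In this section $f$ is any random concept whose law is invariant under permuting and negating variables and satisfies

$$\mathrm E_f\,\eta_j(f)^2\le3\beta(j)\qquad(0\le j\le\ell).\tag{3}$$

Assume $\kappa\ge10$ and let $k=\lfloor\kappa/10\rfloor$. Call $f$ *maskable* if

$$\eta_{2k}(f)\le\frac{\epsilon\,p_0^{3/2}}{8\cdot3^k}.$$

By the definition of $\kappa$ and three applications of (1),

$$\epsilon^2>\beta(\kappa-1)\ge\beta(5k)\ge9^k(\ell/7)\beta(2k).$$

By (3) and Markov's inequality, $f$ is maskable with probability $1-O(1/\ell)$.

### 3.2 Construction

Fix a maskable $f$ and write $\eta=\eta_{2k}(f)$. Each $u\in V_k$ is an orthogonal sum $u_1+\chi_{[n]}u_2$ with $u_1,u_2$ of degree at most $k$. Hence $u^2\in V_{2k}$. Bonami's lemma and the triangle inequality in $L^4$ give $\mathrm Eu^4\le4\cdot9^k\|u\|^4$.

For $u,v\in V_k$, put $w=fu+(1-f)v$ and $N^2=\|u\|^2+\|v\|^2$. Then

$$\mathrm Ew^2=p\|u\|^2+(1-p)\|v\|^2+\langle f-p,\,u^2-v^2\rangle\ge(p_0-2\cdot3^k\eta)N^2\ge p_0N^2/2.$$

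Also $\mathrm Ew^4\le\mathrm Eu^4+\mathrm Ev^4\le4\cdot9^kN^4$. Hölder's inequality gives

$$\mathrm E|w|\ge\frac{(\mathrm Ew^2)^{3/2}}{(\mathrm Ew^4)^{1/2}}\ge\frac{(p_0/2)^{3/2}}{2\cdot3^k}\,N.$$

In particular $w$ determines $u$ and $v$. We may therefore define a linear functional on the space of all such $w$ by $\Lambda(w)=-\langle f-p,u-v\rangle$. It satisfies

$$|\Lambda(w)|\le\sqrt2\,\eta N\le8\cdot3^kp_0^{-3/2}\eta\,\mathrm E|w|\le\epsilon\,\mathrm E|w|.$$

By the Hahn–Banach theorem, $\Lambda$ extends to all functions on the cube with the same bound. Thus $\Lambda(w)=\mathrm E[gw]$ for some $g$ with $|g|\le\epsilon$ everywhere. Since $\mathrm Ew=p\,\mathrm Eu+(1-p)\mathrm Ev-\Lambda(w)$, the function $D=1+g$ satisfies

$$\mathrm E\big[D\,(fu+(1-f)v)\big]=p\,\mathrm Eu+(1-p)\,\mathrm Ev\qquad(u,v\in V_k).\tag{4}$$

Taking $u=v=1$ shows that $D$ is an $\epsilon$-distorted distribution.

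The $\epsilon$-distorted solutions of (4) form a nonempty closed convex set. Let $D_f$ be its unique member of least norm. By uniqueness, permuting or negating the variables of $f$ does the same to $D_f$. If $f$ is not maskable, let $D_f=1$.

### 3.3 Correctness

For maskable $f$ put

$$\psi_1=D_ff-p,\qquad\psi_0=D_f(1-f)-(1-p),$$

and for other $f$ put $\psi_0=\psi_1=0$. By (4), both functions are orthogonal to $V_k$. In particular they have mean zero, so $\|\psi_0\|^2+\|\psi_1\|^2\le\mathrm ED_f^2\le2$.

The law of $\psi_y$ is invariant under negating variables, so $\mathrm E_f[\hat\psi_y(S)\hat\psi_y(S')]=0$ for $S\ne S'$. It is also invariant under permutations, and $\hat\psi_y(S)=0$ unless $k<|S|<n-k$. Hence for every $S$,

$$\mathrm E_f\,\hat\psi_y(S)^2\le\mathrm E_f\|\psi_y\|^2\Big/\binom n{k+1}.$$

Given a query $\phi$, write $\phi_y=\phi(\cdot,y)$ and define its *null value* to be $p\,\mathrm E\phi_1+(1-p)\mathrm E\phi_0$. For maskable $f$, its true value exceeds its null value by

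$$\Delta(\phi)=\langle\psi_0,\phi_0\rangle+\langle\psi_1,\phi_1\rangle.$$

Expanding in the Fourier basis and using $\|\phi_y\|\le1$, we obtain for every fixed $\phi$

$$\mathrm E_f\,\Delta(\phi)^2\le2\sum_y\sum_S\hat\phi_y(S)^2\,\mathrm E_f\hat\psi_y(S)^2\le4\Big/\binom n{k+1}\le4n^{-\kappa/11}.\tag{5}$$

Let the oracle return the null value whenever that is a valid answer, and the true value otherwise. Put $M=n^{\kappa/40}$. Fix the coins of an algorithm that makes at most $M$ queries of tolerance at least $1/M$, and run it on null values. This produces a list of queries and a hypothesis $h$ that do not depend on $f$. Append the predicate $h(x)\ne y$, whose null value is at least $p_0$.

By (5), the probability that some predicate on the list has $|\Delta|>1/M$ is at most

$$4(M+1)M^2n^{-\kappa/11}=o(1).$$

If none does and $f$ is maskable, the real run coincides with the null run, and $h$ has error at least $p_0-1/M$. This proves our general lower bound.

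**Theorem 1.** *Suppose the law of a random concept is invariant under permuting and negating variables and satisfies (3). If $\kappa\ge10$, it is $n^{\kappa/40}$-hard at distortion $\epsilon$.*

## 4 Random DNF Formulas

The lower bound needs only a computation of Fourier weight. For the upper bound we show that the adversary cannot hide every fragment of every term. Because the distortion is multiplicative, this remains true however few terms are still missing.

### 4.1 Model

Fix a constant $\alpha>0$. The target is a disjunction of $t=\lfloor\alpha s\rfloor$ independent terms. Each term has a uniformly random set of $\ell$ variables, with independent uniform signs. We take $p=1-e^{-\alpha}$. The choice $\alpha=\ln2$ gives $p=1/2$, and the construction in [3] has $c=1/3$ and $\alpha=1/2$.

### 4.2 Lower Bound

The law of the target is clearly invariant, so we verify (3). Let $g=1-f$. Let $J$ be a random set of $\ell$ variables and $A$ a uniformly random subset of $J$. A random term is true at $x$ with probability $1/s$. It is true at both $x$ and $x'$ with probability

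$$\frac1s\,\mathrm E_J\prod_{i\in J}\frac{1+x_ix_i'}2=\frac1s\,\mathrm E_A[\chi_A(x)\chi_A(x')].$$

Therefore

$$\mathrm E_f[g(x)g(x')]=\Big(1-\frac2s+\frac1s\,\mathrm E_A[\chi_A(x)\chi_A(x')]\Big)^t.$$

Expanding the power, with independent copies $(J_i,A_i)$ of $(J,A)$, gives

$$\mathrm E_f\,\hat g(S)^2=\sum_{r=0}^t\binom tr s^{-r}(1-2/s)^{t-r}\Pr[A_1\triangle\cdots\triangle A_r=S].$$

The weights in front of the probabilities sum to at most 1. For $r\ge1$, the symmetric difference meets $J_1$ in a uniformly random subset of $J_1$. If it is $j$-extreme, that subset has size at most $j$ or at least $\ell-j$, which has probability at most $2\beta(j)$.

The summand $r=0$ contributes $(1-2/s)^t\le\mu^2$, where $\mu=\mathrm E_f\,\hat g(\emptyset)=(1-1/s)^t$. Subtracting the constant $e^{-\alpha}$ from $g$ gives $p-f$, so

$$\mathrm E_f\,\eta_j(f)^2\le2\beta(j)+\mu^2-2\mu e^{-\alpha}+e^{-2\alpha}=2\beta(j)+O(s^{-2})\le3\beta(j).$$

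Thus Theorem 1 applies.

### 4.3 Typical Formulas

Let $a=\lceil2c\rceil$ and $\gamma=\min(c,1)/2$. With probability $1-o(1)$ the formula has the following two properties.

**(F1)** Any two terms share at most $a$ variables.

**(F2)** Every variable occurs in at most $sn^{-\gamma}$ terms.

For (F1), each of the $O(n^{2c})$ pairs fails with probability at most $(\ell^2/(n-\ell))^{a+1}$. For (F2), the number of occurrences is binomial with mean $t\ell/n=o(sn^{-\gamma})$. Since $sn^{-\gamma}\ge n^{c/2}$, a Chernoff bound and a union bound suffice.

Fix a formula with these properties. We deduce two more, for suitable constants $\rho>0$ and $K>a$.

**(F3)** Conditioned on any conjunction $C$ of $\ell$ literals, all terms different from $C$ are false with uniform probability at least $\rho$.

To see this, put $\delta=\gamma/(2c)$. Call a term different from $C$ *close* if it shares more than $\delta\ell$ variables with $C$. There are fewer than $\lceil2/\delta\rceil$ close terms, since by (F1) that many would cover $2\ell-O(1)$ variables of $C$.

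A close term that $C$ does not falsify has a variable outside $C$. By (F1), at most one close term has fewer than $\ell/3$ such variables. Starting with that one, choose a distinct outside variable in each close term not yet falsified by $C$, and set it to falsify the term. This extends $C$ by $O(1)$ literals to a conjunction $C'$.

Now condition on $C'$. By (F2), $O(\ell sn^{-\gamma})$ terms share a variable with $C'$. Apart from $C$ itself, each is true with probability $O(2^{\delta\ell}/s)$, for a total of $O(\ell n^{-\gamma/2})=o(1)$.

Each remaining term has probability $1/s$ and shares variables with at most $\ell sn^{-\gamma}$ others. The local lemma with $y=2/s$ shows that all of them are false with probability at least $(1-2/s)^t\ge e^{-3\alpha}$. Since $\Pr[C'\mid C]=\Omega(1)$, (F3) follows.

**(F4)** Let $T$ be a term, and let $g$ indicate that all terms in some subfamily not containing $T$ are false. If $S$ contains at least $K$ variables of $T$, then $|\hat g(S)|=o(1/s)$, uniformly in all these choices.

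Take $r=\lceil c/\gamma\rceil+1$ and $K=ar$, and let $A\subseteq S$ consist of $K$ variables of $T$. Fix the variables outside $A$. The average of $g\chi_S$ over the variables in $A$ has magnitude at most 1, and it vanishes unless the restricted $g$ depends on all of them.

In that case each variable of $A$ lies in a term other than $T$ whose literals outside $A$ are true. By (F1), this requires at least $r$ distinct terms. By (F2), there are at most $(Ksn^{-\gamma})^r$ ways to choose $r$ terms meeting $A$. By (F1) again, they contain $r\ell-O(1)$ distinct variables outside $A$, so their literals there are all true with probability $O(s^{-r})$. Hence $|\hat g(S)|=O(n^{-\gamma r})=o(1/s)$.

### 4.4 Algorithm

One query decides whether a conjunction $C$ of $\ell$ literals is a term of the target. The $D$-probability of a negative example satisfying $C$ is zero if it is, and at least $\rho/(2s)$ otherwise, by (F3). If $\kappa>\ell/20$, we test every $C$, in time $n^{O(\kappa)}$.

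Otherwise let $m=3\kappa$. The algorithm keeps a set $H$ of verified terms, initially empty. Let $g_H$ indicate that all of them are false, and let $z=fg_H$ indicate the positive examples not yet covered. The value of $z$ can be computed from a labeled example. Each round has three steps.

1. For every $S$ with $|S|\le m+K+1$, estimate $G(S)=\mathrm E[Dz\chi_S]$ to within $\rho/(8s)$. Call $S$ *heavy* if the estimate has magnitude at least $\rho/(2s)$.
2. For every $R$ with $|R|\le m+K$, form $L(R)=R\cup\{j\notin R:R\cup\{j\}\text{ is heavy}\}$.
3. Whenever $|L(R)|=\ell$, test all $2^\ell$ conjunctions on $L(R)$, and add those that are terms to $H$.

When a round adds nothing, the algorithm outputs the disjunction of $H$. There are at most $t+1$ rounds, so the running time is $n^{m+O(1)}$.

### 4.5 Correctness

Suppose $q\ge1$ terms are missing at the start of a round. We show that the round finds one.

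A *seed* is a set $R$ of variables of a missing term $T$ with $K\le|R|\le m+K$. By (F1), a seed determines its term. Since $m+K\le\ell/2$, the number of seeds is

$$q\sum_{i=K}^{m+K}\binom\ell i\ge qs\beta(m).$$

Let $R$ be a seed of $T$, let $j\notin R$, and put $S=R\cup\{j\}$. Let $g'$ indicate that all terms other than $T$ are false. Then $z=g_H-g'+Tg'$, so (F4) gives

$$\hat z(S)=\frac1s\,\mathrm E[g'\chi_S\mid T]+o(1/s).$$

If $j$ occurs in $T$, then $\chi_S$ is constant on $T$, and (F3) gives $|\hat z(S)|\ge(\rho-o(1))/s$.

If $j$ does not occur in $T$, the magnitude of the conditional expectation is at most the probability, given $T$, that some term containing $j$ has all its other literals true. By (F1) and (F2) this is at most $sn^{-\gamma}\cdot2^{a+1}/s=o(1)$. Thus $\hat z(S)=o(1/s)$.

Call a set $S$ *corrupted* if $|G(S)-\hat z(S)|\ge\rho/(8s)$, and call a seed $R$ *spoiled* if $R\cup\{j\}$ is corrupted for some $j\notin R$. For an unspoiled seed of $T$, the preceding estimates show that $L(R)$ is exactly the variable set of $T$. Step 3 then finds $T$.

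By Parseval's identity,

$$\sum_S\big(G(S)-\hat z(S)\big)^2=\mathrm E[(D-1)^2z]\le\epsilon^2q/s.$$

So at most $64\epsilon^2qs/\rho^2$ sets are corrupted. Each spoils at most $m+K+1\le\ell$ seeds. By (2), the number of spoiled seeds is $O(qs\beta(m)/\ell)$, which is less than the number of seeds. Every term is therefore eventually found. With Section 4.2, this gives the result for formulas.

**Theorem 2.** *Fix $c,\alpha>0$ and let $0\le\epsilon\le1/2$. At distortion $\epsilon$, random DNF formulas with $\lfloor\alpha2^\ell\rfloor$ terms of length $\ell=\lceil c\log_2n\rceil$ are exactly learnable in time $n^{O(\kappa)}$. If $\kappa\ge10$, they are $n^{\kappa/40}$-hard.*

### 4.6 Extensions

Sections 4.3–4.5 do not use the randomness of the signs, so the algorithm also learns random monotone formulas. For $c<1/2$, which includes the monotone formulas of [3], the lower bound carries over with $n^{\kappa/80}$ in place of $n^{\kappa/40}$.

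In this range the formula is read-once with probability $1-O((t\ell)^2/n)=1-o(1)$. The signs in a read-once formula do not affect $\eta_j$, so a random monotone formula is maskable with probability $1-o(1)$.

Let $I$ be the set of variables occurring in the formula, and replace $D_f$ by its average over the variables outside $I$. The result is still $\epsilon$-distorted. The new functions $\psi_y$ have Fourier support on sets $S\subseteq I$ with $|S|>k$.

Since $|I|\le\sqrt n$, permutation symmetry gives $\Pr[S\subseteq I]\le n^{-|S|/2}$. By Cauchy–Schwarz,

$$\mathrm E_f\,\Delta(\phi)^2\le2\sum_y\sum_{|S|>k}\hat\phi_y(S)^2\Pr[S\subseteq I]\le4n^{-\kappa/20}.$$

This replaces (5), and the rest of Section 3.3 applies with $M=n^{\kappa/80}$.

## 5 Random Decision Trees

The paths of a tree overlap heavily, so only fragments that include variables near the bottom will serve as seeds. The algorithm works downward from the root. Once it finds one leaf below a node, it can restrict attention to either child of that node.

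### 5.1 Model

We use the model of [10] adopted in [3], with any constant $c$. The tree is complete of depth $\ell$. From the root down, each internal node receives a uniformly random variable not used by its ancestors. Each pair of sibling leaves receives the labels 0 and 1 in an independent random order. We take $p=1/2$.

Leaves have height 0. We write $f_v$ for the function computed by the subtree at $v$, and $Q_v$ for the conjunction describing the path from the root to $v$.

### 5.2 Lower Bound

Negating a variable exchanges the children of the nodes that query it, which preserves the law of the tree. So does permuting variables. Moreover,

$$f-\frac12=\frac12\sum_v\sigma_v\,Q_v\,x_{i(v)},$$

where $v$ ranges over the nodes of height 1, $x_{i(v)}$ is the variable at $v$, and the $\sigma_v$ are independent uniform signs.

Each function $Q_vx_{i(v)}$ has $\sum_{i<j}\binom{\ell-1}i$ nonzero coefficients of degree at most $j$, all of magnitude $2/s$. It has none of degree above $\ell$. Averaging over the signs removes the cross terms, so

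$$\mathrm E_f\,\eta_j(f)^2=\frac14\cdot\frac s2\cdot\frac4{s^2}\sum_{i<j}\binom{\ell-1}i\le\beta(j)\qquad(j\le\ell).$$

Thus Theorem 1 applies.

### 5.3 Typical Trees

Let $a=\lceil2c\rceil$ as before, and now let $K=2a+1$. A *certificate* is a conjunction of exactly $\ell$ literals on which $f$ is constant. With probability $1-o(1)$ the tree has the following three properties.

**(T1)** Any two root-to-leaf paths share at most $a$ variables below the node where they part.

Each of the $O(n^{2c})$ pairs of paths fails with probability at most $(\ell^2/(n-\ell))^{a+1}$, so a union bound applies.

**(T2)** For every node $v$ of height $K$, the polynomial $f_v$ has degree greater than $a$.

There are $2^a\ge a+1$ subtrees of height $a+1$ below $v$. Given the variables above them, they are independent, and each repeats a variable with probability $O(1/n)$. By a union bound, with probability $1-o(1)$ every $v$ has such a subtree without repetitions.

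That subtree has degree $a+1$, because the monomial formed by one of its full paths receives a contribution from just one node of height 1. Its function is a restriction of $f_v$, and restriction cannot increase degree.

**(T3)** There are at most $12^\ell$ certificates.

Fix a conjunction $C$ of $\ell$ literals and put $\theta=\ell/(n-\ell)$. Let $\pi_h$ be the largest probability, over choices of the ancestors' variables, that a subtree of height $h$ computes a function constant on $C$. Sibling leaves have different labels, so $\pi_1\le\theta$.

If the root variable of a subtree occurs in $C$, the child selected by $C$ must be constant on $C$. Otherwise both children must be. Hence $\pi_h\le\theta\pi_{h-1}+\pi_{h-1}^2$, and induction gives $\pi_h\le\theta(2\theta)^{h-1}$. The expected number of certificates is at most

$$(2en/\ell)^\ell(2\theta)^\ell\le11^\ell,$$

and Markov's inequality gives (T3).

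From now on, fix a tree with these three properties.

### 5.4 Algorithm

Restricted to a conjunction $C$ of $\ell$ literals, $f$ is computed by a tree of depth at most $\ell$. Each value that $f$ takes on $C$ is therefore taken on a subset of $C$ of $D$-probability at least $1/(2s^2)$. So two queries decide whether $C$ is a certificate, and determine its label if it is.

The algorithm will find a set of certificates containing $Q_v$ for every leaf $v$. It outputs the disjunction of those with label 1, which then equals $f$. If $\kappa>\ell/20$, it tests every conjunction of $\ell$ literals, in time $n^{O(\kappa)}$.

Otherwise let $m=3\kappa$. The algorithm keeps a set $H$ of certificates, initially empty. A *context* is either the empty conjunction, or a conjunction with arbitrary signs whose variables all occur in a single member of $H$. While there is an unprocessed context $Q$, the algorithm sets $h=\ell-|Q|$ and processes $Q$ as follows. Here $S$, $R$ and $j$ involve only variables outside $Q$.

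1. For every $S$ with $|S|\le m+K+1$, estimate $G(S)=2^{|Q|}\,\mathrm E[DQf\chi_S]$ to within $2^{-h}/4$. Call $S$ *heavy* if the estimate has magnitude at least $2^{-h}/2$.
2. For every $R$ with $|R|\le m+K$, form $L(R)=R\cup\{j\notin R:R\cup\{j\}\text{ is heavy}\}$.
3. For $L=\emptyset$ and for each $L=L(R)$, test every conjunction of $\ell$ literals whose variables are those of $Q$, those of $L$, and at most $K$ others. Add the certificates found to $H$.

By (T3), there are at most $1+3^\ell\,12^\ell=n^{O(1)}$ contexts in the entire run. All tolerances are $\Omega(s^{-2})$, and the running time is $n^{m+O(1)}$.

### 5.5 Correctness

We claim that, for any node $u$, processing $Q_u$ adds to $H$ the conjunction of some leaf in the subtree at $u$. If $u$ is internal, the conjunctions of both its children then become contexts. By induction from the root, every $Q_u$ is processed and every leaf is found.

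Let $u$ have height $h$. If $h\le K$, the choice $L=\emptyset$ proves the claim, so assume $h>K$.

Let $v$ range over the $2^{h-K}$ nodes of height $K$ below $u$. Let $P_v$ be the set of $h-K$ variables queried on the way from $u$ to $v$, and let $I_v$ be the corresponding conjunction. Then

$$f_u=\sum_vI_vf_v.$$

Choose a largest set $A_v$ with $\hat f_v(A_v)\ne0$. Every monomial of a decision tree lies on one of its paths, so $A_v$ lies on a path from $v$ to a leaf. By (T2), $a<|A_v|\le K$.

No root-to-leaf path through another node $v'$ of height $K$ contains $A_v$. Indeed, the variables of $A_v$ do not occur above $v$, so the two paths would share them after parting, contrary to (T1). Consequently only $v$ contributes to coefficients of sets containing $A_v$, and

$$\hat f_u(S)=\pm2^{-(h-K)}\hat f_v(S\setminus P_v)\qquad(S\supseteq A_v).$$

By the maximality of $A_v$, this is nonzero exactly when $S\subseteq A_v\cup P_v$. When nonzero it has magnitude at least $2^{-h}$, since the coefficients of a tree of depth $h$ are multiples of $2^{-h}$.

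A *seed* is a set $R=A_v\cup B$ with $B\subseteq P_v$ and $|B|\le m$. It contains $A_v$ and lies on a path through $v$, so it determines $v$. The number of seeds is

$$2^{h-K}\sum_{i\le m}\binom{h-K}i\ge4^{h-K}\beta(m).$$

The inequality holds because the probability of at most $m$ heads in $h-K$ fair tosses is at least the same probability for $\ell$ tosses.

Call $S$ *corrupted* if $|G(S)-\hat f_u(S)|\ge2^{-h}/4$, and define spoiled seeds as in Section 4.5. Parseval's identity on the subcube $Q_u$ gives

$$\sum_S\big(G(S)-\hat f_u(S)\big)^2=\mathrm E[(D-1)^2f\mid Q_u]\le\epsilon^2.$$

So at most $16\cdot4^h\epsilon^2$ sets are corrupted, and each spoils at most $m+K+1\le\ell$ seeds. By (2), the number of spoiled seeds is $O(4^h\beta(m)/\ell)$. Since $K$ is constant, some seed $R$ is unspoiled.

For this seed, $R\cup\{j\}$ is heavy exactly when its coefficient in $f_u$ is nonzero. Hence $L(R)=A_v\cup P_v$. A root-to-leaf path through $v$ containing $A_v$ uses the variables of $Q_u$, those of $L(R)$, and at most $K$ others. Step 3 finds it, which proves the claim. With Section 5.2, this gives the result for trees.

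**Theorem 3.** *Fix $c>0$ and let $0\le\epsilon\le1/2$. At distortion $\epsilon$, random decision trees of depth $\ell=\lceil c\log_2n\rceil$ are exactly learnable in time $n^{O(\kappa)}$. If $\kappa\ge10$, they are $n^{\kappa/40}$-hard. In particular, they are weakly learnable with polynomially many statistical queries of inverse polynomial tolerance if and only if $\epsilon\le(\log n)^{O(1)}2^{-\ell/2}$.*

## 6 Discussion

No polynomial statistical query algorithm weakly learns random decision trees, or balanced random DNF formulas, under all smooth distributions. This holds even for distributions within a factor $1\pm n^{-\Omega(1)}$ of uniform. It matters that the reweighting is unknown, since a learner who knew $D$ could divide it out and recover uniform statistics.

Two questions remain. Our bad distributions come from duality, and we do not know whether they can be chosen to be samplable in polynomial time given the target. Our lower bounds apply only to statistical queries, and we do not know whether a standard cryptographic assumption gives the same threshold for all efficient learners.
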